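\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rating impossibility without invariant data:\\ sharp limits on learning identity effects from distributed encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identity effect is a rule that depends on whether two parts of an object are the same. Brugiapaglia, Liu, and Tupper proved that a learner cannot extend such a rule to new symbols when a symmetry of the learner fixes the training data and carries a good input to a bad one. For dense distributed encodings there is typically no such symmetry. We replace their theorem by a quantitative one that holds for every data set and is optimal for groups of isometries. We then prove rating impossibility for regularized deep ReLU networks, for finite networks trained by gradient-based methods, and for infinitely wide networks of any depth, without assuming orthogonal encodings. For wide networks we find the exact order of the effect. With $n\le d$ well-spread training letters in dimension $d$ and training time $T\ge n^2$, gradient descent scores novel identical pairs above novel nonidentical pairs by an average amount of order $(n/d)\log T$. With one pass over the data, order $d$ letters are necessary and sufficient for small test loss. The best earlier bound known to us was that order $d^2$ letters suffice.
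\end{abstract}

\section{Introduction}

Suppose that a network has been taught to accept $\mathsf{BB}$ and $\mathsf{KK}$ and to reject $\mathsf{BK}$ and $\mathsf{KB}$. We now show it $\mathsf{YY}$ and $\mathsf{YZ}$. If each letter has an input unit of its own, the new words activate only weights that training never touched, and the network has no reason to prefer either. If each letter is a pattern spread over many units, then $\mathsf Y$ and $\mathsf Z$ slightly resemble the familiar letters, and some of the training may carry over. How much carries over, and how many letters must the network see before the rule does?

The question belongs to a long debate on whether networks without variables can learn algebraic rules \citep{marcus,mcclelland}. Building on \citet{tupper}, \citet{blt} gave it a rigorous form. Their main result, \emph{rating impossibility for invariant learners}, says that if the data and the learning algorithm are both invariant under a map $\tau$, then $w$ and $\tau(w)$ get the same rating. It follows that feedforward networks trained by stochastic gradient descent (SGD) fail on orthogonally encoded letters. For a distributed encoding they observed partial generalization, which their theory does not cover. \citet{dinverno} took up the framework for graph networks, and \citet{boix} proved a similar impossibility for general template tasks with one-hot inputs. Such symmetry arguments go back at least to \citet{ng}. For transformers, see \citet{boix} and \citet{guan}.

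Less is known about distributed encodings. \citet{geiger} found experimentally that feedforward networks learn identity from enough random vectors. The closest theoretical work is that of \citet{tong}. For infinitely wide ReLU networks and $n$ Gaussian training letters in $\R^d$, they obtain an error bound of the informal form $\exp(-n/d^2)$, so that order $d^2$ letters suffice. Their evidence that many letters are needed is numerical.

We show that rating impossibility survives, in quantitative form, when no symmetry of the data relates the two test words. For invariant learners the gap between the ratings is governed by a distance between orbits. For networks we can do without invariance of the algorithm as well. We need only that the encoding of a new letter has a moderate mean and a small variance in each direction. For wide networks we prove matching converses, which give the size of the partial generalization and show that the number of letters needed is of order $d$.

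Section~\ref{sec:main} proves the general theorem and then treats three classes of networks. It also gives a counterexample to two earlier impossibility statements about networks with shared weights. Section~\ref{sec:identity} applies the results to specific encodings and gives the converses. One longer proof is in the Appendix.

\section{Main results}\label{sec:main}

We use the framework of \citet{blt}. The inputs form a set $W$, which we equip with a metric $\rho$. A data set $D$ is a finite multiset of pairs $(w,r)$, and $L(D,w)$ is the rating given to $w$ after training on $D$. A map $\tau\colon W\to W$ acts on $D$ through its inputs. For now ratings lie in $[0,1]$, and for a randomized algorithm $L$ denotes the expected rating.

Let $G$ be a set of maps containing the identity, and let $\Lambda>0$. Call $L$ \emph{admissible} if $L(\tau(D),\tau(w))=L(D,w)$ for all $\tau\in G$, $D$ and $w$, and if every $L(D,\cdot)$ is $\Lambda$-Lipschitz. Define
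\[
c_D(w,w')=\min\Big\{1,\ \Lambda\inf_{\tau\in G:\ \tau(D)=D}\rho(\tau(w),w')\Big\}.
\]

\begin{thm}[Optimal rating impossibility]\label{thm:main}
Let $D$ be any data set.
\begin{enumerate}
\item Every admissible learner satisfies $|L(D,w)-L(D,w')|\le c_D(w,w')$.
\item Suppose that $W$ is complete and separable and that $G$ is a group of isometries. For any Borel probability measures $\mu,\mu'$ on $W$,
\[
\sup_{L\text{ admissible}}\int L(D,\cdot)\,d(\mu-\mu')=\inf\,\E\,c_D(w,w'),
\]
where the infimum is over all couplings of $w\sim\mu$ and $w'\sim\mu'$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\tau\in G$ fixes $D$, then $L(D,w)=L(D,\tau(w))$, which is within $\Lambda\rho(\tau(w),w')$ of $L(D,w')$. This proves the first part and one inequality in the second.

The maps in $G$ that fix $D$ form a group of isometries, so $c_D$ is a bounded pseudometric with $c_D\le\Lambda\rho$. In particular it is continuous. By Kantorovich duality \citep[Theorem 5.10]{villani}, the infimum equals the supremum of $\int\varphi\,d\mu-\int\psi\,d\mu'$ over bounded continuous $\varphi,\psi$ with $\varphi(w)-\psi(w')\le c_D(w,w')$. Given such a pair, put $\chi(w)=\inf_{w'}[\psi(w')+c_D(w,w')]$. Then $\varphi\le\chi\le\psi$ and $|\chi(w)-\chi(w')|\le c_D(w,w')$. Add a constant so that $\chi$ takes values in $[0,1]$.

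Set $L(\tau(D),w)=\chi(\tau^{-1}(w))$ for $\tau\in G$, and set $L=0$ on all other data sets. This is well defined, because $\chi$ is unchanged by the maps that fix $D$. The learner is admissible, and $\int\chi\,d(\mu-\mu')\ge\int\varphi\,d\mu-\int\psi\,d\mu'$.
\end{proof}

The first part uses invariance only at $D$ and $w$. It therefore contains Theorem 1 of \citet{blt}: take the discrete metric, $\Lambda=1$ and $w'=\tau(w)$, and map the ratings injectively into $[0,1]$. The second part says that nothing more can be deduced from admissibility.

From now on a \emph{letter} is a unit vector in $\R^d$, and the \emph{word} $uv$ is the vector $(u,v)\in\R^{2d}$. The words of $D$ are made from $n\ge2$ letters $x_1,\dots,x_n$. Let $P$ be the orthogonal projection onto their span, and let $Q=I-P$. Test letters $y,z$ are drawn from a law $\nu$, independently of each other and of training. We assume that $\nu$ is \emph{$s$-diffuse}, meaning that
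\[
|\E y|\le\tfrac12,\qquad \Cov(y)\preceq sI .
\]
The usual encodings have $s=1/d$ (Section~\ref{sec:identity}). For every matrix $A$,
\begin{equation}\label{eq:trace}
\E|A(y-z)|^2=2\,\E|A(y-\E y)|^2\le2s\|A\|_F^2 .
\end{equation}
Let $\mathcal E$ be the event that $|Py|$ and $|Pz|$ are at most $1/\sqrt2$. Markov's inequality and \eqref{eq:trace} give $\Prob(\mathcal E^c)\le2ns(1/\sqrt2-1/2)^{-2}\le47ns$. On $\mathcal E$,
\begin{equation}\label{eq:good}
|Qy|^2,\,|Qz|^2\ge\tfrac12,\qquad
\big||Qy|-|Qz|\big|=\frac{\big||Py|^2-|Pz|^2\big|}{|Qy|+|Qz|}\le|P(y-z)| .
\end{equation}

\begin{cor}\label{cor:lip}
If $L$ is admissible for the orthogonal group of $\R^{2d}$ with the Euclidean metric, then
\[
\E|L(D,yy)-L(D,yz)|\le2\Lambda\sqrt{ns}+47ns .
\]
\end{cor}

\begin{proof}
Choose an orthogonal map of $\R^d$ that fixes every $x_i$ and turns $Qy$ into the direction of $Qz$. Applied to the second letter, it fixes $D$. By \eqref{eq:good}, on $\mathcal E$ it sends $yy$ to within $\sqrt2\,|P(y-z)|$ of $yz$. Now use Theorem~\ref{thm:main} and \eqref{eq:trace}.
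\end{proof}

The corollary assumes a Lipschitz bound on the trained model. The next three subsections make no such assumption.

We need a little more notation. We call $D$ a \emph{$\delta$-separated identity data set} if $|x_i-x_{i'}|\ge\delta>0$ for $i\ne i'$, and a word has rating $1$ when its letters agree and $0$ otherwise. For the examples $(w_i,r_i)$ put $\eta_i=2r_i-1$. When the rating is the sigmoid of a \emph{score} $g(w)$, the cross-entropy loss is
\begin{equation}\label{eq:loss}
\sum_i\pi_i\,\ell(\eta_ig(w_i)),\qquad\ell(t)=\log(1+e^{-t}),
\end{equation}
where the weights $\pi_i\ge0$ sum to one. The \emph{gap} of $g$ is $\Gamma(g)=\E[g(yy)-g(yz)]$. By convexity the balanced test loss satisfies
\begin{equation}\label{eq:jensen}
\tfrac12\E\big[\ell(g(yy))+\ell(-g(yz))\big]\ge\ell(\Gamma(g)/2)\ge\log2-\Gamma(g)/4 .
\end{equation}
So a learner with a small gap has nearly as much loss as the constant rating $1/2$, or more.

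\subsection{Regularization}

Consider a ReLU network with $J\ge2$ layers,
\[
g(w)=W_J\big(\cdots(W_2(W_1w+b_1)_++b_2)_+\cdots\big)_++b_J .
\]
Let $F$ be the sum of \eqref{eq:loss} and $\lambda\sum_{i=1}^J\|W_i\|_F^2$. The regularization theorem of \citet{blt} needs a unique minimizer, which such networks do not in general have. Ours applies to every approximate minimizer.

\begin{thm}\label{thm:reg}
Let $D$ be a $\delta$-separated identity data set and let $0<\lambda\le1/e$. Suppose that the first hidden layer has at least $2\lceil16\log n\rceil$ units. Then, whatever the depth and the other widths, every network with $F\le\inf F+\lambda$ satisfies
\[
\E|g(yy)-g(yz)|\le\frac{124}{\delta}\,\log(1/\lambda)\sqrt{ns}.
\]
\end{thm}

\begin{proof}
We first build a network that fits $D$ with small weights. Let $m=\lceil16\log n\rceil$, and let $Z$ have $m$ independent rows with law $\mathcal N(0,P)$. For a standard normal $\xi$,
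\[
\E e^{-|\xi|/2}\le1-\tfrac12\sqrt{2/\pi}+\tfrac18\le e^{-1/4}.
\]
Hence, for $i\neq i'$, Markov's inequality gives $\Prob(\|Z(x_i-x_{i'})\|_1<m\delta/4)\le e^{-m/8}\le n^{-2}$. There are fewer than $n^2/2$ pairs, and $\Prob(\|Z\|_F^2>2mn)\le1/2$. So we can fix $Z$ for which none of these events occurs. With $R=\log(1/\lambda)$, the function
\[
g^*(uv)=R-\frac{8R}{m\delta}\|Z(u-v)\|_1
\]
satisfies $\eta_ig^*(w_i)\ge R$ for all $i$, so its loss is at most $e^{-R}=\lambda$.

To compute $g^*$, take $W_1=\left[\begin{smallmatrix}Z&-Z\\-Z&Z\end{smallmatrix}\right]$, add the $2m$ outputs, and pass the sum through one unit of each remaining hidden layer. Hidden biases and unused weights are zero. The product of the Frobenius norms is at most
\[
2\sqrt{2mn}\cdot\sqrt{2m}\cdot\frac{8R}{m\delta}=\frac{32R\sqrt n}{\delta}=:\Pi_*,
\]
and $\Pi_*\ge1$. By homogeneity we may rescale the layers to have equal norms, as in \citet{neyshabur}. Thus $\inf F\le\lambda+\lambda J\Pi_*^{2/J}$.

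Now let $\Pi=\prod_i\|W_i\|_F$ for a network with $F\le\inf F+\lambda$. The inequality of arithmetic and geometric means gives $J\Pi^{2/J}\le2+J\Pi_*^{2/J}$, so $\Pi\le(1+2/J)^{J/2}\Pi_*\le e\Pi_*$. Finally,
\[
|g(yy)-g(yz)|\le|W_1(0,y-z)|\prod_{i\ge2}\|W_i\|_F .
\]
By \eqref{eq:trace} the expectation is at most $\sqrt{2s}\,\Pi$, and $32\sqrt2\,e<124$.
\end{proof}

\subsection{Gradient-based training of finite networks}

Here $L(D,w)=f(B_k,C_kw)$ is the random rating after $k$ steps. The matrix $C_k\in\R^{h\times2d}$ holds the input weights, $B_k$ holds all other parameters, and $f$ is any measurable real function. The entries of $C_0$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. All other randomness $\omega$, such as $B_0$, batches and dropout, is independent of $C_0$. We assume that
\[
C_t=\gamma_tC_0+U_t,\qquad\gamma_0=1,\quad U_0=0,
\]
where the $\gamma_t$ are fixed nonzero numbers, and $B_t,U_t$ are measurable functions of $D$, $\omega$, and the vectors $C_{t'}w_i$ with $t'<t$.

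The gradient of the data loss depends on $C$ only through the vectors $Cw_i$, under any convention at points of nondifferentiability. So the assumption covers SGD with steps $\theta_t$ and penalty $\lambda\|C\|_F^2$, where $\gamma_{t+1}=(1-2\lambda\theta_t)\gamma_t$ and $2\lambda\theta_t\ne1$. It also covers Adam, with decoupled weight decay or none, although Adam is not invariant under rotations.

Superscripts $1,2$ denote the blocks of a matrix that act on the first and second letter. Put $\beta=|\gamma_k|\sigma$, and for $i=1,2$ define
\[
A^i=\gamma_kC_0^iP+U_k^i,\qquad
\mu_u^i=\mathcal N(A^iu,\ \beta^2|Qu|^2I_h),\qquad
\varepsilon_i=\TV(\mu_y^i,\mu_z^i).
\]
Here $\TV$ is total variation distance, with values in $[0,1]$. For random variables it refers to their laws.

\begin{thm}\label{thm:finite}
Let $D$ be any data set. For fixed letters $x,y,z$ we have $\TV(L(D,xy),L(D,xz))\le\E\varepsilon_2$. Moreover, if $p(w)=\Prob(L(D,w)\in H)$ for a Borel set $H$, then
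\begin{equation}\label{eq:product}
|p(yy)+p(zz)-p(yz)-p(zy)|\le2\,\E[\varepsilon_1\varepsilon_2].
\end{equation}
For $y,z$ drawn from an $s$-diffuse law,
\begin{equation}\label{eq:tv}
\TV\big(L(D,yy),L(D,yz)\big)\le s\left((4h+47)n+\frac{\E\|U_k\|_F^2}{\beta^2}\right).
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal F$ be generated by $\omega$, $C_0^1P$ and $C_0^2P$. By induction on $t$, the variables $B_t$, $U_t$ and $C_tw_i$ are $\mathcal F$-measurable. The Gaussian matrices $C_0^1Q$ and $C_0^2Q$ are independent of each other and of $\mathcal F$. Since $C_k^iu=A^iu+\gamma_kC_0^iQu$, the conditional law of $C_k(u,v)$ given $\mathcal F$ is the convolution $\mu^1_u*\mu^2_v$. The first claim follows, since convolution and measurable maps do not increase total variation.

Conditionally on $\mathcal F$, the alternating sum in \eqref{eq:product} is the mass given to the set $\{a:f(B_k,a)\in H\}$ by
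\[
(\mu_y^1-\mu_z^1)*(\mu_y^2-\mu_z^2).
\]
This signed measure has total mass zero and norm at most $2\varepsilon_1\cdot2\varepsilon_2$. The mass of any set is thus at most $2\varepsilon_1\varepsilon_2$ in absolute value, which proves \eqref{eq:product}.

Averaging over $y,z$, we see that the left side of \eqref{eq:tv} is at most $\E[\varepsilon_1\varepsilon_2]$. Two densities $\phi,\phi'$ satisfy $\TV^2\le1-(\int\sqrt{\phi\phi'})^2$. For Gaussians with covariances $a^2I_h$, $b^2I_h$ and means differing by $\Delta$, this reads
\[
\TV^2\le1-\Big(\frac{2ab}{a^2+b^2}\Big)^h\exp\Big(-\frac{|\Delta|^2}{2(a^2+b^2)}\Big)
\le\frac{h(a-b)^2+|\Delta|^2/2}{a^2+b^2}.
\]
By \eqref{eq:good}, on $\mathcal E$ we therefore have
\[
\varepsilon_i^2\le h|P(y-z)|^2+\sigma^{-2}|C_0^iP(y-z)|^2+\beta^{-2}|U_k^i(y-z)|^2 .
\]
By \eqref{eq:trace}, the right side has expectation at most $4hns+2s\beta^{-2}\E\|U_k^i\|_F^2$. To finish, use $\varepsilon_1\varepsilon_2\le(\varepsilon_1^2+\varepsilon_2^2)/2$ on $\mathcal E$ and $\varepsilon_1\varepsilon_2\le1$ elsewhere.
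\end{proof}

For SGD we have $U_k^i=U_k^iP$, so $\varepsilon_2=0$ whenever $Py=Pz$. This recovers the impossibility for orthogonal encodings with Gaussian initialization, now without differentiability. When the letters overlap, \eqref{eq:product} shows that the identity effect is of second order: information has to pass through both positions of the word.

That SGD leaves the weights orthogonal to the data untrained is a familiar observation, exploited for instance by \citet{melamed}; see also \citet{wadia}. The multiplication of distances in \eqref{eq:product} is the same principle as in the product theorems of cryptography \citep{maurer}.

\subsection{Gradient-based training of wide networks}\label{sec:wide}

The bound \eqref{eq:tv} weakens as the width grows, so we now consider the opposite limit. An infinitely wide network in the neural tangent parameterization trains as a linear model \citep{jacot,lee}. As is usual, we take this model, centered to have score zero at initialization, as the definition of the learner:
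\[
g_\Theta(w)=\ip{\Theta}{\Phi(w)},\qquad
\Phi(w)=\bigoplus_{p\ge0}\sqrt{\kappa_p}\,(w/\sqrt2)^{\otimes p}.
\]
Thus $\ip{\Phi(w)}{\Phi(w')}=\kappa(\ip{w}{w'}/2)$, where $\kappa(t)=\sum_p\kappa_pt^p$. We assume only that
\[
\kappa_p\ge0,\qquad\kappa(1)=1,\qquad\kappa_0>0,\qquad\kappa_2>0 .
\]
After normalization this holds for fully connected ReLU networks of every depth. Indeed, their kernels are built by sums, products and compositions from two series with nonnegative coefficients, $\frac12+\frac1\pi\arcsin t$ and its primitive $\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\cdots$ \citep{bietti}.

SGD starts at $\Theta_0=0$ and sets $\Theta_{t+1}=\Theta_t-\theta_t\nabla F_t(\Theta_t)$, with $0<\theta_t\le1$. Here $F_t$ is the loss \eqref{eq:loss} with any weights, which may depend on $t$. This allows every choice of batches. Write
\[
T=\sum_{t<k}\theta_t,\qquad R=\log(e+T),\qquad N=\frac1{\kappa_0}+\frac{64n}{\kappa_2\delta^4}.
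\]

\begin{thm}\label{thm:wide}
Let $D$ be a $\delta$-separated identity data set. For every $k$, the score $g=g_{\Theta_k}$ satisfies
\[
|\Gamma(g)|\le6s\min\{T,\,3NR\},\qquad
\E|g(yy)-g(yz)|\le12R\sqrt{Ns}.
\]
\end{thm}

We use two lemmas. The first is a standard inequality for logistic regression, in the style of \citet{ji}. The second bounds what one training word can contribute to the gap.

\begin{lem}\label{lem:regret}
For every $V$,
\[
\|\Theta_k-V\|^2+\sum_{t<k}\theta_tF_t(\Theta_t)\le\|V\|^2+2\sum_{t<k}\theta_tF_t(V).
\]
\end{lem}

\begin{proof}
Since $\|\Phi(w)\|=1$ and $|\ell'|\le\min\{1,\ell\}$, we have $\|\nabla F_t\|^2\le F_t$. By convexity and $\theta_t\le1$,
\[
\|\Theta_{t+1}-V\|^2\le\|\Theta_t-V\|^2-2\theta_t\big(F_t(\Theta_t)-F_t(V)\big)+\theta_tF_t(\Theta_t).
\]
Sum over $t$.
\end{proof}

\begin{lem}\label{lem:kernel}
For a word $w$ let $q(w)=\E\ip{\Phi(w)}{\Phi(yy)-\Phi(yz)}$. Then $|q(w)|\le6s$. Also, $\E|g_\Theta(yy)-g_\Theta(yz)|\le4\sqrt s\,\|\Theta\|$ for every $\Theta$.
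\end{lem}

\begin{proof}
For $p\ge2$,
\[
t^p-t_0^p-pt_0^{p-1}(t-t_0)=(t-t_0)^2\sum_{i=0}^{p-2}(i+1)t_0^it^{p-2-i}.
\]
If $|t|\le1$ and $|t_0|\le1/2$, the last sum is at most $4$ in absolute value, and so
\[
|\kappa(t)-\kappa(t_0)-\kappa'(t_0)(t-t_0)|\le4(t-t_0)^2 .
\]
The variables $\ip{w}{yy}/2$ and $\ip{w}{yz}/2$ have the same mean $t_0$, with $|t_0|\le1/2$. Their variances are at most $s$ and $s/2$. Taking expectations gives $|q(w)|\le4s+2s$.

For the second claim, let $\bar w$ be $yy$ or $yz$ according to a fair coin, and put $\xi=\bar w/\sqrt2$. This is a unit vector with $|\E\xi|\le1/2$ and $\Cov(\xi)\preceq sI$. Let $\zeta$ be any random variable with mean $0$ and variance $1$, and set $a_p=\|\E[\zeta\xi^{\otimes p}]\|$. Any scalar variable $\zeta'$ satisfies $|\E[(\xi-\E\xi)\zeta']|^2\le s\,\E\zeta'^2$. Applying this to each coordinate of $\zeta\xi^{\otimes(p-1)}$, we get
\[
a_p\le|\E\xi|\,a_{p-1}+\big\|\E[(\xi-\E\xi)\otimes\zeta\xi^{\otimes(p-1)}]\big\|\le\tfrac12a_{p-1}+\sqrt s .
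\]
As $a_0=0$, it follows that $a_p\le2\sqrt s$ for all $p$. Hence $\|\E[\zeta\Phi(\bar w)]\|\le2\sqrt s$. Since $\zeta$ was arbitrary, $g_\Theta(\bar w)$ has standard deviation at most $2\sqrt s\|\Theta\|$. Finally, $\E|g_\Theta(yy)-g_\Theta(yz)|\le2\,\E|g_\Theta(\bar w)-\E g_\Theta(\bar w)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The update rule gives $\Theta_k=\sum_i\alpha_i\eta_i\Phi(w_i)$, where $\alpha_i\ge0$ and $S:=\sum_i\alpha_i\le T$. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:mass}
\Gamma(g)=\sum_i\alpha_i\eta_iq(w_i),\qquad|\Gamma(g)|\le6sS .
\end{equation}
Let $M=\left[\begin{smallmatrix}P&-P\\-P&P\end{smallmatrix}\right]$. Let $V$ have component $\kappa_0^{-1/2}$ in degree $0$, component $-4\delta^{-2}\kappa_2^{-1/2}M$ in degree $2$, and no others. Then $\|V\|^2\le N$ and
\begin{equation}\label{eq:separator}
g_V(uv)=1-2\delta^{-2}|P(u-v)|^2 .
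\end{equation}
So $\eta_ig_V(w_i)\ge1$ for all $i$, and $F_t(RV)\le e^{-R}\le1/T$. Since $R,N\ge1$, Lemma~\ref{lem:regret} applied to $RV$ yields
\begin{equation}\label{eq:norm}
\sum_{t<k}\theta_tF_t(\Theta_t)\le3R^2N,\qquad\|\Theta_k\|\le(1+\sqrt3)R\sqrt N\le3R\sqrt N .
\end{equation}
As in the perceptron convergence theorem, $S\le\ip{\Theta_k}{V}\le3NR$. Both claims now follow from \eqref{eq:mass} and Lemma~\ref{lem:kernel}.
\end{proof}

\subsection{Recurrent neural networks}

Theorem~\ref{thm:finite} uses independent weights for the two positions, and it cannot be extended to shared weights. Consider the recurrent network $h^{(t)}=Cw^{(t)}-h^{(t-1)}$, with $h^{(0)}=0$ and output
\[
\exp(-|h^{(2)}|^2)=\exp(-|Cu-Cv|^2).
\]
Use one-hot letters, Gaussian initialization, and SGD on the squared loss, with data containing neither $\mathsf Y$ nor $\mathsf Z$. The columns of $C$ for these letters never change. The rating of $\mathsf{YY}$ is therefore $1$, while that of $\mathsf{YZ}$ is almost surely smaller.

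Let $\mathcal T_2$ exchange $\mathsf Y$ and $\mathsf Z$. The example then meets the hypotheses of Theorem 5 in the arXiv version of \citet{blt}, which would make the two ratings equal in distribution. That theorem is thus false as stated. Although $C$ and $C\mathcal T_2$ have the same law, the pairs $(C,C)$ and $(C,C\mathcal T_2)$ do not. The invariance theorem of \citet[Section 3.1]{dinverno}, for models $f(B,Gu+Hv,Hu+Gv)$, fails in the same way for the output $\exp(-|(G-H)(u-v)|^2)$. The example does not bear on the feedforward results or on the experiments in these papers.

\section{Application to Identity Effects}\label{sec:identity}

\subsection{Impossibility of correct ratings for distributed encodings}

We call the following laws \emph{standard}:
\begin{enumerate}
\item \emph{Spherical encoding}: $y$ is uniform on the unit sphere.
\item \emph{Sign encoding}: $y$ is uniform on $\{\pm1/\sqrt d\}^d$.
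\item \emph{$j$-active bit encoding}, with $2\le j\le d/4$: $y$ equals $1/\sqrt j$ on a uniformly chosen set of $j$ coordinates and is zero elsewhere.
\end{enumerate}
Up to scale, the third with $j=3$ is the distributed encoding of \citet{blt}. The first two have mean zero and covariance $I/d$. The third has
\begin{equation}\label{eq:cov}
|\E y|^2=\frac jd,\qquad\Cov(y)=\frac{1-j/d}{d-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}{d}\Big).
\end{equation}
So all three are $(1/d)$-diffuse.

Exact symmetry covers little of this. For very sparse codes, $y$ and $z$ avoid all bits used in training with probability at least $1-2nj^2/d$, and on that event the original theorem applies. For spherical codes it almost surely does not. An orthogonal $\tau$ with $\tau(D)=D$ and $\tau(yy)=yz$ would force $\ip{w}{yy}=\ip{w'}{yz}$ for some training words $w,w'$, an event of probability zero.

Our results apply to all three laws, however many training words are used. Hold $\delta$ and $\kappa$ fixed and let $d\to\infty$.
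\begin{itemize}
\item The regularized networks of Theorem~\ref{thm:reg} give $yy$ and $yz$ asymptotically equal ratings if $n\log^2(1/\lambda)=o(d)$.
\item Wide networks do so if $n\log^2(e+T)=o(d)$. By \eqref{eq:jensen}, their test loss is at least $\log2-o(1)$ already if $n\log(e+T)=o(d)$.
\item For the finite networks of Theorem~\ref{thm:finite}, no decision rule based on the rating has balanced accuracy above $1/2+o(1)$ if $hn=o(d)$ and $\E\|U_k\|_F^2=o(\beta^2d)$.
\end{itemize}

\subsection{Partial generalization}

The bound on the gap in Theorem~\ref{thm:wide} is attained by ordinary gradient descent. Let $D$ consist of all $n^2$ words, correctly rated. Give weight $1/(2n)$ to each identical word and $1/(2n(n-1))$ to each other word, and use this full loss at every step.

\begin{thm}\label{thm:sharp}
Fix $\kappa$, $\delta$ and $K$. There are constants $c_1,c_2,n_0>0$ with the following property. Let $\nu$ be standard and let $n_0\le n\le d$. Suppose that the training letters lie in the support of $\nu$, are $\delta$-separated, and have a Gram matrix of operator norm at most $K$. Then, whenever $T\ge n^2$, the wide network satisfies
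\[
c_1\,\frac nd\log T\ \le\ \Gamma(g_{\Theta_k})\ \le\ c_2\,\frac nd\log T .
\]
The same bounds hold if $y$ and $z$ are conditioned to differ from each other and from all training letters.
\end{thm}

The proof is in the Appendix. For $n\le d$ independent spherical or sign letters, the hypotheses hold with $\delta=1$ and an absolute constant $K$, with probability tending to one as $d\to\infty$. Indeed, $\Prob(\ip{x_1}{x_2}>1/2)\le e^{-d/8}$, and an $n\times d$ matrix with independent isotropic rows of bounded subgaussian norm has operator norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$ \citep[Theorem 4.6.1]{vershynin}. For distinct $j$-active letters the hypotheses hold with $\delta^2=2/j$ whenever no bit is active in more than $K$ letters, since the rows of the Gram matrix then sum to at most $K$.

So the network does prefer novel identical words on average, as seen in experiments. But when $n\log n=o(d)$, a preference of constant size takes training time exponential in $d/n$.

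\subsection{The number of letters needed to generalize}

Finally, suppose that every step brings fresh letters. Draw $y_t,z_t$ from $\nu$, conditioned to be distinct, and take a step of size $1$ on the equally weighted batch $\{(y_ty_t,1),(y_tz_t,0)\}$. After $k$ steps, and so at most $2k$ letters, output $\bar\Theta=k^{-1}\sum_{t<k}\Theta_t$. Let $\mathcal R(\Theta)$ be the balanced test loss in \eqref{eq:jensen}, conditioned on $y\ne z$.

\begin{thm}\label{thm:threshold}
Let $\nu$ be standard and put $a=k/d$. Then always $\mathcal R(\bar\Theta)\ge\log2-3a$. If $a\ge e$, then
\[
\E\,\mathcal R(\bar\Theta)\le\Big(\frac1{\kappa_0}+\frac{64}{\kappa_2}+2\Big)\frac{\log^2a}{a}+\frac{32\log a}{d}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:mass} and linearity, $|\Gamma(g_{\bar\Theta})|\le6k/d$. Conditioning on $y\ne z$ divides the gap by $\Prob(y\ne z)\ge1/2$. The first claim follows as in \eqref{eq:jensen}.

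For the second, take $V$ as in \eqref{eq:separator}, but with $P=I$ and $\delta=1$. Then $\|V\|^2\le(1/\kappa_0+64/\kappa_2)d$. We have $g_V(yy)=1$ and $g_V\le1$, and $g_V(yz)\le-1$ unless $\ip yz>1/2$. Given $y$, the variable $\ip yz$ has mean at most $1/4$ and variance at most $1/d$. The exception therefore has probability at most $16/d$, and conditioning on $y\neq z$ only lowers this. With $r=\log a\ge1$ we obtain
\[
\mathcal R(rV)\le e^{-r}+8(1+r)/d\le1/a+16r/d .
\]
The batch at step $t$ is independent of $\Theta_t$, so $\E F_t(\Theta_t)=\E\mathcal R(\Theta_t)$. Convexity and Lemma~\ref{lem:regret} give $\E\mathcal R(\bar\Theta)\le r^2\|V\|^2/k+2\mathcal R(rV)$, which implies the claim.
\end{proof}

The probability of misclassification is at most $\mathcal R/\log2$. When $k=O(d)$, the test letters are new with probability $1-O(1/d)$. So, for large $d$, any fixed accuracy below $1$ on novel words is reached with $O(d)$ training letters, while $o(d)$ letters leave the test loss at chance level or worse. This improves the order $d^2$ of \citet{tong}, for every depth and all three encodings. Their setting differs in using Gaussian letters and a fixed training sample, where we use unit vectors and one pass of SGD.

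\section{Conclusion}

We return to the words $\mathsf{YY}$ and $\mathsf{YZ}$. It is an old connectionist view that generalization to new items comes from overlap between their representations and those seen in training \citep{mcclelland}. Theorem~\ref{thm:sharp} measures this for wide networks: the preference for a novel identical word is proportional to $n/d$ and grows only logarithmically with training. Distributed encodings thus remove the exact obstruction found by \citet{blt}, but an approximate one remains until, up to logarithmic factors, the number of letters reaches the dimension.

The results have limits. The matching converses are proved only for the infinite-width model, and we do not know whether the rate in Theorem~\ref{thm:reg} is attained by minimizers. The constants are too large to say anything at $n=24$ and $d=26$, the sizes in the original alphabet experiment. Also, two nearly equal scores can have opposite signs, so among our impossibility results only Theorem~\ref{thm:finite} limits classification accuracy. There is therefore no conflict with the high accuracy from few letters that \citet{tong} observe when features change greatly during training. A sharp analysis of that regime remains open.

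\section*{Appendix}

We prove Theorem~\ref{thm:sharp}, using the notation of Section~\ref{sec:wide}. Implied constants depend only on $\kappa$, $\delta$ and $K$. We have $N=O(n)$, and $R$ is comparable to $\log T$. The upper bound is then Theorem~\ref{thm:wide} with $s=1/d$. For the lower bound, write $S=S_++S_-$, where $S_+$ is the sum of the $\alpha_i$ over identical words and $S_-$ is the sum over the rest.

\paragraph{The total coefficient is large.}
The full loss $F$ has a $\frac14$-Lipschitz gradient, so it does not increase under steps of size at most $1$. By \eqref{eq:norm} and $n\le\sqrt T$,
\[
F(\Theta_k)\le\frac{3R^2N}{T}=O\Big(\frac{R^2}{\sqrt T}\Big).
\]
For $n_0$ large, this is at most $\frac12e^{-R/4}\le\ell(R/4)$. Let $\Gamma'$ be the mean score of the identical training words minus that of the others. Convexity gives $F(\Theta_k)\ge\ell(\Gamma'/2)$, so $\Gamma'\ge R/2$.

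Let $\hat\nu$ be uniform on the training letters. The gap computed with $\hat\nu$ in place of $\nu$ is $(1-1/n)\Gamma'\ge R/4$. The second moment matrix of $\hat\nu$ has norm at most $K/n$, so $\hat\nu$ is $(K/n)$-diffuse once $n\ge4K$. Applying \eqref{eq:mass} to $\hat\nu$, we obtain
\begin{equation}\label{eq:large}
S\ge\frac{nR}{24K}.
\end{equation}

\paragraph{The coefficients are nearly balanced.}
The component of $\Theta_k$ in degree $0$ is $\sqrt{\kappa_0}\,(S_+-S_-)$. By \eqref{eq:norm},
\begin{equation}\label{eq:balance}
|S_+-S_-|\le3R\sqrt{N/\kappa_0}=O(R\sqrt n).
\end{equation}

\paragraph{Identical words have larger $q$ than the others.}
Expand $\kappa((a+a')/2)=\sum_{p,p'}c_{pp'}a^p(a')^{p'}$. The coefficients are nonnegative and symmetric, they sum to one, and $c_{11}=\kappa_2/2$. For training letters $x,x'$ put $a=\ip xy$ and $a'=\ip{x'}y$. Then
\[
q(xx')=\sum_{p,p'\ge1}c_{pp'}\Cov\big(a^p,(a')^{p'}\big)=q(x'x).
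\]
Each standard law is invariant under a group of orthogonal maps that is transitive on its support. So $a$ and $a'$ have the same law, and $q(xx)$ has a value $q_*$ that does not depend on $x$. It follows that
\[
2\big(q_*-q(xx')\big)=\sum_{p,p'\ge1}c_{pp'}\,\E\big[(a^p-(a')^p)(a^{p'}-(a')^{p'})\big].
\]
Every term is nonnegative. For active bits, $a,a'\ge0$, so the two factors have the same sign. For the other two laws, the factors have the same sign when $p+p'$ is even, and the symmetry $y\mapsto-y$ makes the expectation zero when $p+p'$ is odd.

We keep only the term $p=p'=1$. For $x\ne x'$ we have $\E(a-a')^2\ge3\delta^2/(4d)$. For active bits this follows from \eqref{eq:cov}, since $x-x'$ is orthogonal to $\mathbf 1$, and for the other laws it is immediate. Hence
\begin{equation}\label{eq:advantage}
q_*-q(xx')\ge\frac{3\kappa_2\delta^2}{16d}.
\end{equation}

\paragraph{Conclusion.}
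By Lemma~\ref{lem:kernel}, $|q_*|\le6/d$. Combining \eqref{eq:mass} with \eqref{eq:large}--\eqref{eq:advantage} and $S_-\ge(S-|S_+-S_-|)/2$, we get
\[
\Gamma(g_{\Theta_k})\ge(S_+-S_-)q_*+S_-\frac{3\kappa_2\delta^2}{16d}
\ge\frac Rd\Big(\frac{\kappa_2\delta^2}{256K}\,n-O(\sqrt n)\Big).
\]
For $n_0$ large this is the required lower bound.

It remains to condition on the test letters being new and distinct. Every atom of a standard law has mass at most $1/\binom d2$. So the conditioning removes an event of probability at most $(2n+1)/\binom d2=O(1/d)$. All scores are bounded in absolute value by $\|\Theta_k\|=O(R\sqrt n)$. The gap therefore changes by $O(R\sqrt n/d)$, which is absorbed by enlarging $n_0$ and adjusting $c_1$ and $c_2$. \hfill$\square$

\end{document}
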